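# The exact penalty–regularization threshold for a second order differential equation in smooth convex programming

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the continuous Fletcher–Reeves system of Hajba and Kovács for a convex program in $\mathbb R^n$. It has a penalty of power $p>1$ with nondecreasing coefficient $A(t)$, a regularization parameter $\lambda(t)$ and a bounded friction $\gamma(t)\ge1$. We find necessary and sufficient conditions on the parameter functions for the trajectories to come to rest at the minimal norm solution of every solvable problem with a Lagrange multiplier and locally $\nu$-Hölder gradients. An averaged form of $\lambda A^{(1+\nu)/(p-1)}\to\infty$ replaces the classical requirement $\lambda A^{1/(p-1)}\to\infty$. For Lipschitz gradients the exponent is thus doubled, and it cannot be raised even for $C^\infty$ data. For data analytic on all of $\mathbb R^n$, no relation between $A$ and $\lambda$ is needed. For $C^3$ data we also identify the solution selected at the threshold.

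*Mathematics Subject Classification:* Primary 34D05; Secondary 90C25, 65K05

*Keywords:* second order differential equation, convex programming, penalty function, Tikhonov regularization, minimal norm solution, Fletcher–Reeves iteration

## 1. Introduction

A differential equation whose trajectories minimize a convex function can be steered to the minimum point of least norm by a vanishing Tikhonov term. For unconstrained problems see Attouch and Czarnecki [5], Cominetti et al. [11] and Hajba [14]. Equations in which the gradient is taken at an extrapolated point are now said to have implicit Hessian damping (Alecsa et al. [1], László [17]). A primal–dual version for linear constraints is studied by Li and Xiao [18].

Nonlinear constraints can be handled by a growing penalty (Attouch and Czarnecki [6], Boţ and Csetnek [8]). Penalty and regularization appear together in Kovács [16] and Vasil'ev et al. [25]. Hajba and Kovács [15] use both in the system

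$$\ddot x+\gamma(t)\dot x+\alpha(t)\nabla_xF(x+\dot x,t)=0,\qquad F(x,t)=f(x)+A(t)P(x)+\tfrac12\lambda(t)\|x\|^2, \tag{1.1}$$

where $P$ is a penalty of power $p>1$. Their Proposition 1 gives convergence to the minimal norm solution of a Slater-regular problem with locally Lipschitz gradients. Besides monotonicity, growth and derivative conditions on the parameters, it requires

$$\lambda(t)A(t)^{1/(p-1)}\to\infty. \tag{1.2}$$

Condition (1.2) comes from the static theory of Vasil'ev and Kovács [26]. It makes the regularization dominate the error that the penalty causes in the optimal value. Conditions of this kind recur in later work, which treats more general problems than ours. Examples are the hierarchical proximal method of Cabot [9] and the penalty methods for monotone inclusions in Hilbert space of Peypouquet, Qu and Staudigl [20, 21]. In particular, the central path result [20, Proposition 4] assumes $\lambda A\to\infty$, which is (1.2) for $p=2$.

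In this paper we show that (1.2) is of the wrong order for smooth convex programs. The leading part of the penalty error is the same near every solution, so the regularization only has to dominate the next term. For bounded $\gamma\ge1$ and nondecreasing $A$ we prove the following.

- Proposition 1 characterizes the parameter functions that work for all solvable problems with a multiplier and locally $\nu$-Hölder gradients. The exact exponent is $(1+\nu)/(p-1)$. For faithfully convex data the coupling between $A$ and $\lambda$ disappears. This proposition contains Proposition 1 of [15].
- Proposition 2 determines the limit for such problems with $C^3$ data when $A\to\infty$, $\int\alpha\lambda=\infty$ and $\lambda A^{2/(p-1)}$ has a finite positive limit. In general it is not the minimal norm solution.
- Proposition 3 treats power-type parameters with constant friction. In the admissible range where (1.2) fails, the trajectories also yield the least norm multiplier and the leading term of $f(x(t))-f_*$.

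## 2. Mathematical preliminaries

This section contains three lemmas on the penalized objective function and a comparison lemma for differential inequalities. The letters $c$ and $M$ denote positive constants that may change from line to line.

### 2.1. CP problem

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $g_{m+1},\dots,g_s$ be affine. The convex programming (CP) problem is to minimize $f$ on

$$X=\{x: g_i(x)\le0\ (i\le m),\ g_i(x)=0\ (i>m)\}.$$

We use two conditions.

- **A1)** The solution set $X_*$ is nonempty. Its element of least norm is $x_*$, and $f_*=f(x_*)$.
- **A2)** There is a *multiplier*, that is, a vector $\mu\in\mathbb R^s$ with $\mu_i\ge0$ for $i\le m$ and $f+\sum_i\mu_ig_i\ge f_*$ on $\mathbb R^n$.

A1 and the Slater condition imply A2 [22, Theorem 28.2]. Fix $x\in X_*$ and let $I(x)=\{i:g_i(x)=0\}$. A vector $\mu$ with the above signs is a multiplier exactly when it vanishes outside $I(x)$ and $\nabla f(x)+\sum_i\mu_i\nabla g_i(x)=0$.

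Following Rockafellar [23], a convex function is *faithfully convex* if, whenever it is affine on a segment, it is affine on the whole line through that segment. Convex functions that are real analytic on $\mathbb R^n$ have this property. We consider two kinds of classes:

- $\mathcal P_\nu$, for $0<\nu\le1$, consists of the problems satisfying A1 and A2 in which $\nabla f$ and all $\nabla g_i$ are locally Hölder continuous with exponent $\nu$;
- $\mathcal P_{\rm fc}$ consists of the problems satisfying A1 in which $f$ and all $g_i$ are faithfully convex.

Fix $p>1$ and put $q=p/(p-1)$. Let $\pi_i(r)=\frac1p\max(r,0)^p$ for $i\le m$ and $\pi_i(r)=\frac1p|r|^p$ for $i>m$. The penalty function is $P=\sum_i\pi_i(g_i)$. We parametrize the penalized objective by $\varepsilon=A^{-1/(p-1)}$:

$$\Phi_\varepsilon=f+AP=f+\varepsilon\sum_i\pi_i(g_i/\varepsilon).$$

The open sets $\{\Phi_{1/k}>f_*+1/k\}$ increase with $k$ and cover $\mathbb R^n\setminus X_*$. Hence, for each compact $K$ disjoint from $X_*$, there is $c>0$ such that

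$$\Phi_\varepsilon\ge f_*+c\quad\text{on }K\text{ for all small }\varepsilon. \tag{2.1}$$

For $\mu_i$ of admissible sign, Young's inequality reads

$$\pi_i(r)\ge\mu_ir-|\mu_i|^q/q,\quad\text{with equality exactly when }\mu_i=\pi_i'(r). \tag{2.2}$$

Under A1 and A2, let $\mu^*$ be the multiplier of least $\ell_q$-norm. Put

$$L=f+\sum_i\mu_i^*g_i,\qquad \rho_i=|\mu_i^*|^{q-1}\operatorname{sgn}\mu_i^*,\qquad D_i(r)=\pi_i(r)-\mu_i^*r+|\mu_i^*|^q/q\ge0,$$

and let $I_0=\{i\le m:\mu_i^*=0\}$. For $i\in I_0$ we have $D_i=\pi_i$. For $i\notin I_0$ the function $D_i$ is coercive and vanishes only at $\rho_i$. Direct substitution gives

$$\Delta_\varepsilon:=\Phi_\varepsilon-f_*+\frac\varepsilon q\|\mu^*\|_q^q=(L-f_*)+\varepsilon\sum_iD_i(g_i/\varepsilon)\ge0. \tag{2.3}$$

If $\mu^*\ne0$, then $\Delta_\varepsilon$ is of order $\varepsilon$ at a solution, which is the origin of (1.2). The next lemma removes this term by a small shift. First order expansions of penalty paths at nondegenerate isolated solutions go back to Fiacco and McCormick [12]. Here the solution need be neither isolated nor nondegenerate.

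**Lemma 1.** *Let the problem belong to $\mathcal P_\nu$ and let $x\in X_*$. Then the polyhedron*

$$H(x)=\{h:\ \langle\nabla g_i(x),h\rangle=\rho_i\ \ (i\in I(x)\setminus I_0),\quad \langle\nabla g_i(x),h\rangle\le0\ \ (i\in I(x)\cap I_0)\}$$

*is nonempty, and for $h\in H(x)$, as $\varepsilon\to0$,*

$$\Delta_\varepsilon(x+\varepsilon h)=L(x+\varepsilon h)-f_*+o(\varepsilon^{1+\nu})=O(\varepsilon^{1+\nu}). \tag{2.4}$$

*Proof.* Write $I=I(x)$ and $r_i(h)=\langle\nabla g_i(x),h\rangle$. The set $H(x)$ is the zero set of $Q(h)=\sum_{i\in I}D_i(r_i(h))$.

For $i\in I_0$ we have $D_i(r)=\min_{u\ge r}|u|^p/p$. So minimizing $Q$ amounts to minimizing the coercive function $\sum_{I\setminus I_0}D_i(u_i)+\sum_{I\cap I_0}|u_i|^p/p$ over

$$\{u\in\mathbb R^I:\ \text{for some }h,\ u_i=r_i(h)\text{ on }I\setminus I_0\text{ and }u_i\ge r_i(h)\text{ on }I\cap I_0\}.$$

This cone is polyhedral, hence closed. Therefore $Q$ has a minimum point $h$.

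Put $\mu_i=\pi_i'(r_i(h))$ on $I$ and $\mu_i=0$ elsewhere. The equation $\nabla Q(h)=0$ says that $\sum_I(\mu_i-\mu_i^*)\nabla g_i(x)=0$, so $\mu$ is a multiplier. By the equality case of (2.2),

$$Q(h)=\sum_{i\in I}(\mu_i-\mu_i^*)r_i(h)+\frac{\|\mu^*\|_q^q-\|\mu\|_q^q}{q}=\frac{\|\mu^*\|_q^q-\|\mu\|_q^q}{q}\le0 .$$

Thus $h\in H(x)$.

Now take any $h\in H(x)$. For $i\in I$ we have $g_i(x+\varepsilon h)/\varepsilon=r_i(h)+O(\varepsilon^\nu)$. Both $D_i$ and $D_i'$ vanish at $r_i(h)$, so $D_i(g_i(x+\varepsilon h)/\varepsilon)=o(\varepsilon^\nu)$. For $i\notin I$ this term is zero when $\varepsilon$ is small. Since $L(x)=f_*$ and $\nabla L(x)=0$, (2.4) follows from (2.3). $\square$

Analyticity and related hypotheses are familiar from the study of unregularized penalty and barrier paths (Auslender et al. [7], McCormick and Witzgall [19]). The geometry of the next lemma is akin to the tubularity of Champion [10]. We write $\Pi_C$ for the projection onto $C$.

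**Lemma 2.** *Let the problem belong to $\mathcal P_{\rm fc}$ and let $\delta>0$. The ball of radius $\delta$ about $x_*$ contains a nonempty compact convex set $C$ such that, for all small $\varepsilon$,*

$$\Phi_\varepsilon(\Pi_Cw)\le\Phi_\varepsilon(w)\qquad\text{for every }w\in\mathbb R^n.$$

*Proof.* Let $E$ be the subspace parallel to the affine hull of $X_*$. Choose $\bar x$ in the relative interior of $X_*$ with $\|\bar x-x_*\|<\delta/2$. Let $J$ be the set of those $i$ for which $g_i$ vanishes on all of $X_*$.

The functions $f$ and $g_i$, $i\in J$, are constant on $X_*$. By faithful convexity they are constant on $\bar x+E$, and so they are invariant under translations by $E$ [22, Corollary 8.6.1]. The same invariance holds for

$$\Phi^J_\varepsilon=f+A\sum_{i\in J}\pi_i(g_i)\le\Phi_\varepsilon.$$

For $i\notin J$ we have $g_i(\bar x)<0$, since a convex function attaining its maximum over $X_*$ at $\bar x$ is constant on $X_*$. Choose $0<r<\delta/2$ so that these $g_i$ are negative on

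$$C=\{\bar x+v:\ v\perp E,\ \|v\|\le r\}.$$

Then $\Phi_\varepsilon^J=\Phi_\varepsilon$ on $C$. The points of $C$ with $\|v\|=r$ form a compact set disjoint from $X_*$. By (2.1), $\Phi_\varepsilon^J>f_*=\Phi^J_\varepsilon(\bar x)$ there for small $\varepsilon$. By convexity, $\Phi^J_\varepsilon$ then increases along each ray from $\bar x$ in $\bar x+E^\perp$ once the ray has left $C$.

Write $w=\bar x+u+v$ with $u\in E$ and $v\perp E$. The point $\Pi_Cw$ is $\bar x+v$ if $\|v\|\le r$, and $\bar x+rv/\|v\|$ otherwise. In both cases

$$\Phi_\varepsilon(w)\ge\Phi_\varepsilon^J(\bar x+v)\ge\Phi_\varepsilon^J(\Pi_Cw)=\Phi_\varepsilon(\Pi_Cw).\qquad\square$$

For $C^3$ data the term of order $\varepsilon^2$ can be computed. The use of such rescaled limits to find the selected solution follows Attouch [2]. Define

$$\Psi(x)=\min_{h\in H(x)}\tfrac12\langle\nabla^2L(x)h,h\rangle\quad(x\in X_*),\qquad\Psi(x)=+\infty\quad(x\notin X_*). \tag{2.5}$$

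The minimum exists because a quadratic function bounded below on a nonempty polyhedron attains its infimum there (Frank and Wolfe [13]).

**Lemma 3.** *Assume A1 and A2, and let $f$ and all $g_i$ be of class $C^3$. Then*

1. *$\varepsilon^{-2}\Delta_\varepsilon(x+\varepsilon h)\to\Psi(x)$ if $x\in X_*$ and $h$ is optimal in (2.5);*
2. *$\liminf_{\varepsilon\to0,\,w\to x}\varepsilon^{-2}\Delta_\varepsilon(w)\ge\Psi(x)$ for every $x\in\mathbb R^n$;*
3. *$\Psi$ is convex and lower semicontinuous.*

*Proof.* Statement 1 follows from (2.4) and Taylor's formula. For $x\notin X_*$, statement 2 follows from (2.1).

Let $x\in X_*$ and let $h$ be optimal. The Kuhn–Tucker conditions of (2.5) give a vector $\eta$, vanishing outside $I(x)$, such that

$$\nabla^2L(x)h+\sum_i\eta_i\nabla g_i(x)=0,\qquad \eta_i\ge0\ \ (i\in I_0),\qquad\eta_i\langle\nabla g_i(x),h\rangle=\eta_i\rho_i\ \ (\text{all }i).$$

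For small $\varepsilon$ the vector $\mu^*+\varepsilon\eta$ has admissible signs. Hence $L_\varepsilon=L+\varepsilon\sum_i\eta_ig_i$ is convex, and (2.2) gives, uniformly in $w$,

$$\Delta_\varepsilon(w)\ge L_\varepsilon(w)-f_*-\frac\varepsilon q\left(\|\mu^*+\varepsilon\eta\|_q^q-\|\mu^*\|_q^q\right)=L_\varepsilon(w)-f_*-\varepsilon^2\langle\eta,\rho\rangle+o(\varepsilon^2).$$

At $z=x+\varepsilon h$, Taylor's formula yields

$$L_\varepsilon(z)=f_*+\varepsilon^2\Psi(x)+\varepsilon^2\langle\eta,\rho\rangle+o(\varepsilon^2),\qquad\nabla L_\varepsilon(z)=O(\varepsilon^2).$$

The gradient inequality for $L_\varepsilon$ at $z$ now gives $\varepsilon^{-2}\Delta_\varepsilon(w)\ge\Psi(x)-M\|w-z\|+o(1)$. This proves statement 2.

By statements 1 and 2, $\Psi$ is an epi-limit of convex functions. Such a limit is lower semicontinuous and convex [24, Proposition 7.4 and Theorem 7.17]. $\square$

### 2.2. A comparison lemma for ODE systems

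Call a sequence of compact intervals $W_k$ *escaping* if $\min W_k\to\infty$. For nonnegative continuous functions $a,b$ on a half-line, we write $a\prec b$ if

$$\int_{W_k}a\to0\quad\text{for every escaping sequence with }\sup_k\int_{W_k}b<\infty .$$

This is an averaged form of $a=o(b)$. The relation is transitive, and it holds whenever $a$ is the sum of a function of order $o(b)$ and an integrable function. It fails if $\int^\infty b=\infty$ and $a\ge cb$ for large $t$.

**Lemma 4.** *Let $\kappa,b,e_1,e_2$ be nonnegative and continuous on $[T,\infty)$, with $\kappa\le K<\infty$ and $\int^\infty e_1<\infty$. Let $\theta\ge0$. Suppose that the nonnegative $C^1$ functions $U,V$ satisfy*

$$\dot U\le V-U+e_1(1+U),\qquad\dot V\le\kappa(U-V)-b(V-\theta)+e_2+e_1(1+V).$$

1. *If $b=e_2=0$, then $U$ and $V$ are bounded.*
2. *If $\int^\infty b=\infty$ and $e_2\prec b$, then $\limsup_{t\to\infty}\max(U,V)\le\theta$.*

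*Proof.* Let $\phi(t)=\exp\int_t^\infty e_1$. The pair $(\phi U-\theta,\phi V-\theta)$ is a subsolution of

$$\dot u=v-u+d_1,\qquad\dot v=\kappa(u-v)-bv+d_2, \tag{2.6}$$

where $d_1=\phi e_1$ and $d_2=\phi(e_1+e_2)+\theta(\phi-1)b$.

The matrix of (2.6) has nonnegative off-diagonal entries and nonpositive row sums. Its transition matrix $S(t,\tau)$, $t\ge\tau$, therefore has nonnegative entries and is nonexpansive in the maximum norm. In particular, a subsolution lies below the solution with the same initial value. In case 1 both $d_1$ and $d_2$ are integrable, and the claim follows.

In case 2, $d_1$ is integrable and $d_2\prec b$. We show that all solutions of (2.6) tend to zero. Put $T_0=T$, and let $T_{k+1}$ be the least $t\ge T_k+1$ with $\int_{T_k}^tb\ge1$. For each $W_k=[T_k,T_{k+1}]$, either $\int_{W_k}b=1$ or $W_k$ has length $1$.

*The homogeneous part.* The pair $(\xi,\zeta)=(1,1)-S(t,T_k)(1,1)$ starts at zero, stays in $[0,1]^2$ and satisfies

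$$\dot\xi=\zeta-\xi,\qquad\dot\zeta=\kappa(\xi-\zeta)+b(1-\zeta).$$

Since $\frac d{dt}(\zeta-\xi)\ge-(\kappa+1)(\zeta-\xi)$, we have $\zeta\ge\xi$. Hence $\omega=\zeta+K\xi$ satisfies $\dot\omega\ge b(1-\omega)$, so $\omega\ge1/2$ for $t\ge T_{k+1}$. From $\dot\xi=\omega-(K+1)\xi$ we obtain $\xi(T_{k+2})\ge1/(4K+4)$. Thus

$$\|S(T_{k+2},T_k)\|_\infty\le1-\frac1{4K+4}.$$

*The forced part.* Let $\sigma_k$ be the largest norm on $W_k$ of the solution of (2.6) that vanishes at $T_k$. This solution is nonnegative. Let $\eta_k$ be the supremum of $\int_Wd_2$ over compact intervals $W\subset[T_k,\infty)$ with $\int_Wb\le1$. Since $d_2\prec b$, we have $\eta_k\to0$.

If $\int_{W_k}b=1$, then $\sigma_k\le\int_{W_k}d_1+\eta_k$. If $W_k$ has length $1$, put

$$r(t)=\int_{T_k}^t\exp\Big(-\int_\tau^tb\Big)d_2(\tau)\,d\tau.$$

Cutting $[T_k,t]$ from the right into pieces on which $b$ has integral $1$, with one possible remainder, gives $r\le\eta_k\sum_{j\ge0}e^{-j}\le2\eta_k$. The pair $(u,v-r)$ solves (2.6) with the forcing $(d_1+r,-\kappa r)$. Consequently $\sigma_k\le\int_{W_k}d_1+4\eta_k$. The two estimates show that $\sigma_k\to0$.

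The norms $N_k$ of an arbitrary solution at the times $T_k$ satisfy

$$N_{k+2}\le\Big(1-\frac1{4K+4}\Big)N_k+\sigma_k+\sigma_{k+1}.$$

So $N_k\to0$. On $W_k$ the norm is at most $N_k+\sigma_k$, which finishes the proof. $\square$

## 3. Minimizing property of the regularized Fletcher–Reeves system

### 3.1. The system and its Lyapunov inequalities

From now on the parameter functions of (1.1) satisfy the following standing condition on $[t_0,\infty)$.

- **S)** The functions $\alpha>0$, $\lambda\ge0$ and $\gamma$ are continuous, and $1\le\gamma\le\bar\gamma<\infty$. The function $A>0$ is continuously differentiable and nondecreasing.

Put $\varepsilon(t)=A(t)^{-1/(p-1)}$ and $\kappa=\gamma-1$. Then $F(\cdot,t)=\Phi_{\varepsilon(t)}+\frac12\lambda(t)\|\cdot\|^2$, and $|\dot\varepsilon|$ is integrable. As in Attouch et al. [3], we take the extrapolated point $y=x+\dot x$ as a variable. Equation (1.1) becomes

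$$\dot x=y-x,\qquad\dot y=\kappa(x-y)-\alpha\nabla_xF(y,t). \tag{3.1}$$

We call the system *selecting* for a CP problem if every trajectory satisfies $x(t)\to x_*$ and $\dot x(t)\to0$. This implies $f(x(t))\to f_*$.

Let $C$ be a nonempty closed convex set and let $h\in\mathbb R^n$. Along a trajectory define

$$C(t)=C+\varepsilon(t)h,\quad z=\Pi_{C(t)}y,\quad U=\tfrac12\operatorname{dist}^2(x,C(t)),\quad V=\tfrac12\operatorname{dist}^2(y,C(t)),\quad e_1=\|h\||\dot\varepsilon|.$$

The function $\psi=\frac12\operatorname{dist}^2(\cdot,C)$ is convex and $C^1$. Its gradient is $w-\Pi_Cw$, and $\|\nabla\psi\|\le1+\psi$. Moreover,

$$\langle\nabla_xF(y,t),y-z\rangle\ge F(y,t)-F(z,t)+\lambda V.$$

Differentiating $U$ and $V$ and using the gradient inequality for $\psi$, we obtain

$$\begin{aligned}\dot U&\le V-U+e_1(1+U),\\ \dot V&\le\kappa(U-V)-\alpha\lambda V-\alpha\big(F(y,t)-F(z,t)\big)+e_1(1+V).\end{aligned} \tag{3.2}$$

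### 3.2. Asymptotic behaviour of the trajectories

**Proposition 1.** *Assume S, let $0<\nu\le1$, and consider the conditions*

- *a) $\int_{t_0}^\infty\alpha\lambda\,dt=\infty$;*
- *b) $\alpha\lambda\prec\alpha$;*
- *c) $\alpha A^{-(1+\nu)/(p-1)}\prec\alpha\lambda$;*
- *d) $A(t)\to\infty$.*

*Then*

1. *for every CP problem and all initial values, (1.1) has a unique solution on $[t_0,\infty)$;*
2. *the system is selecting for every problem of $\mathcal P_\nu$ if and only if a), b) and c) hold. For $\nu=1$ these conditions are already necessary for one Slater-regular problem in $\mathbb R^3$ with a $C^\infty$ objective and a single linear constraint;*
3. *the system is selecting for every problem of $\mathcal P_{\rm fc}$ if and only if a), b) and d) hold;*
4. *every trajectory of a selecting system also satisfies $\ddot x(t)\to0$, provided that $\alpha,\gamma,\lambda\in C^1$, $\lambda$ is bounded, $\gamma$ is monotone with limit greater than $1$, and*
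$$\dot\alpha/\alpha\to0,\qquad(1+\alpha)\dot A/A\to0,\qquad\alpha\dot\lambda\to0 .$$

Condition b) holds if $\lambda\to0$, and c) holds if $\lambda A^{(1+\nu)/(p-1)}\to\infty$.

*Proof.* **Existence and uniqueness.** The right hand side $\mathcal B(t,Z)$ of (3.1), with $Z=(x,y)$, is continuous. So local solutions exist by Peano's theorem. The monotonicity of $\nabla_xF$ gives

$$\langle\mathcal B(t,Z)-\mathcal B(t,Z'),Z-Z'\rangle\le\bar\gamma\|Z-Z'\|^2.$$

Gronwall's lemma yields uniqueness for $t\ge t_0$. With $Z'=0$ it also yields a bound on every finite interval, so the solution is global.

**Sufficiency in 2 and 3.** Conditions a) and b) imply $\int^\infty\alpha=\infty$. If c) holds as well, then $\alpha\varepsilon^{1+\nu}\prec\alpha$, and the monotone function $\varepsilon$ must tend to zero. Thus $\varepsilon\to0$ in both cases. Fix $\delta>0$.

*Step 1: the trajectory is bounded.* For a problem of $\mathcal P_\nu$ take $C=\{x_*\}$ and $h\in H(x_*)$. By (2.3) and Lemma 1,

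$$\Phi_\varepsilon(z)\le\Phi_\varepsilon(y)+M\varepsilon^{1+\nu}$$

for large $t$, and we put $e_2=M\alpha\varepsilon^{1+\nu}$. For a problem of $\mathcal P_{\rm fc}$ take $C$ from Lemma 2, $h=0$ and $e_2=0$.

In both cases $e_2\prec\alpha\lambda$. For large $t$ the set $C(t)$ lies within distance $\delta$ of $x_*$, and (3.2) gives

$$\dot V\le\kappa(U-V)-\alpha\lambda\Big(V-\frac{\|z\|^2-\|y\|^2}2\Big)+e_2+e_1(1+V). \tag{3.3}$$

Lemma 4 with $b=\alpha\lambda$ and $\theta=\frac12(\|x_*\|+\delta)^2$ shows that $x$ and $y$ are bounded.

*Step 2: $\operatorname{dist}(y,X_*)\to0$.* Let $U_0,V_0$ be the functions in (3.2) for $C=X_*$ and $h=0$. They are bounded, and

$$\dot V_0\le\kappa(U_0-V_0)-\alpha(\Phi_\varepsilon(y)-f_*)+M\alpha\lambda.$$

Put $\sigma(t)=\max(0,f_*-\Phi_\varepsilon(y))$. Let $K$ be a closed ball containing all values of $y$. For each $\eta>0$ we may apply (2.1) to $K\cap\{f\le f_*-\eta\}$, while $\Phi_\varepsilon\ge f>f_*-\eta$ on the rest of $K$. Hence $\sigma\to0$.

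Let $\theta>0$. By (2.1), $\Phi_\varepsilon(y)-f_*$ is bounded below by a positive constant at all large times for which $V_0\ge\theta$. As $V_0$ is bounded, there is $c>0$ with

$$\Phi_\varepsilon(y)-f_*\ge c(V_0-\theta)-\sigma\qquad\text{for all large }t.$$

By b), Lemma 4 applies with $b=c\alpha$ and $e_2=\alpha(M\lambda+\sigma)$. It gives $\limsup V_0\le\theta$. Hence $V_0\to0$.

*Step 3: selection.* We compare $\|y\|$ with $\|x_*\|$, as Cominetti et al. [11] do for the unconstrained gradient flow. Step 2 gives $\liminf\|y\|\ge\|x_*\|$. Therefore the fraction in (3.3) is eventually at most $\theta=\delta\|x_*\|+\delta^2$. By Lemma 4, the upper limits of $\|x-x_*\|$ and $\|y-x_*\|$ are at most $\delta+\sqrt{2\theta}$. Letting $\delta\to0$, we get $x\to x_*$ and $\dot x=y-x\to0$.

**Necessity in 2 and 3.** Let $\chi$ be a convex $C^\infty$ function on $[0,\infty)$ that is constant near $0$ and satisfies $\chi(r)=r$ for $r\ge1$. Then $0\le\chi'\le1$ and $\chi(r)\ge r$. For statement 2 put

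$$\varphi(x_1,x_2)=\chi\Big(\big(|x_1+2|^{1+\nu}+|x_2|^{1+\nu}\big)^{1/(1+\nu)}\Big)-(x_1+2),$$

and for statement 3 put $\varphi=0$. In either case $\varphi$ is convex and nonnegative, $\partial_1\varphi\le0$, and $\varphi(x_1,0)=0$ for $x_1\ge-1$. Consider the problem

$$\varphi(x_1,x_2)-x_2+\tfrac12(x_3-1)^2\to\min,\qquad x_2\le0. \tag{3.4}$$

It is Slater-regular and belongs to $\mathcal P_\nu$ or $\mathcal P_{\rm fc}$, respectively. For $\nu=1$ its objective is $C^\infty$. We have $f_*=0$, $x_*=(0,0,1)$ and $\mu^*=1$.

Suppose that the system is selecting for (3.4). Take the trajectory with $x(t_0)=y(t_0)=(1,0,0)$.

*Condition a).* The pair $(x_1,y_1)$ is a supersolution of (2.6) with $b=\alpha\lambda$ and $d_1=d_2=0$. The pair with both components equal to $\exp(-\int_{t_0}^t\alpha\lambda)$ is a subsolution with the same initial value. Hence $x_1(t)\ge\exp(-\int_{t_0}^t\alpha\lambda)$, and $x_1\to0$ forces a).

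*Conditions b) and d).* We use the weight of Attouch and Cabot [4],

$$\Gamma(t)=\int_t^\infty\exp\Big(-\int_t^\tau\gamma\Big)d\tau\in[1/\bar\gamma,1],\qquad\dot\Gamma=\gamma\Gamma-1.$$

The function $x+\Gamma\dot x$ converges, and its derivative is $-\Gamma\alpha\nabla_xF(y,t)$. Therefore

$$\int_{W_k}\Gamma\alpha\nabla_xF(y,t)\,dt\to0\quad\text{for every escaping sequence }W_k. \tag{3.5}$$

The third component of $\nabla_xF(y,t)$ is $y_3-1+\lambda y_3$, and $y_3\to1$. If $\int_{W_k}\alpha$ is bounded, (3.5) thus gives $\int_{W_k}\alpha\lambda\to0$. This is b).

By a) and b) there is an escaping sequence with $\int_{W_k}\alpha=1$. If $A$ were bounded, the second component of $\nabla_xF(y,t)$ would be $-1+o(1)+\lambda y_2$. Together with b) this contradicts (3.5). So d) holds, and statement 3 is proved.

*Condition c).* Near the origin,

$$-\partial_1\varphi(x_1,x_2)=1-\Big(1+\Big|\frac{x_2}{x_1+2}\Big|^{1+\nu}\Big)^{-\nu/(1+\nu)}\ge c|x_2|^{1+\nu}. \tag{3.6}$$

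Let $W_k$ be escaping, with $\int_{W_k}\alpha\lambda$ bounded. Since $y_1\to0$, the first component of (3.5) and (3.6) give

$$\int_{W_k}\alpha|y_2|^{1+\nu}\,dt\to0. \tag{3.7}$$

Use (3.2) with $C=\{x_*\}$ and $h=(0,1,0)$, so that $z=(0,\varepsilon,1)$. The function $R=\Gamma V+(1-\Gamma)U$ tends to zero. Because $\dot\Gamma=\gamma\Gamma-1$, the terms containing $V-U$ cancel, and

$$\dot R\le-\Gamma\alpha\big(F(y,t)-F(z,t)\big)+e_1(1+R).$$

Integrating over $W_k$ and using $\|y\|^2-\|z\|^2\to0$, we find

$$\limsup_{k\to\infty}\int_{W_k}\Gamma\alpha\big(\Phi_\varepsilon(y)-\Phi_\varepsilon(z)\big)dt\le0. \tag{3.8}$$

By (2.3), $\Delta_\varepsilon(z)=\varphi(0,\varepsilon)\le\varepsilon^{1+\nu}$ and $\Delta_\varepsilon(y)\ge\varepsilon D_1(y_2/\varepsilon)\ge0$. If $y_2\ge\varepsilon/2$, then $8|y_2|^{1+\nu}\ge2\varepsilon^{1+\nu}$. If $y_2<\varepsilon/2$, then $\Delta_\varepsilon(y)\ge\varepsilon D_1(1/2)\ge2\varepsilon^{1+\nu}$ for large $t$. So for all large $t$,

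$$\varepsilon^{1+\nu}\le\Phi_\varepsilon(y)-\Phi_\varepsilon(z)+8|y_2|^{1+\nu}.$$

Multiply by $\Gamma\alpha$ and integrate over $W_k$. By (3.7) and (3.8), $\int_{W_k}\alpha\varepsilon^{1+\nu}\to0$, which is c).

**Statement 4.** Put $B(t,w)=\kappa(t)(x(t)-w)-\alpha(t)\nabla_xF(w,t)$, so that $\dot y=B(t,y)$. Choose $\kappa_0>0$ and $T$ with $\kappa\ge\kappa_0$ on $[T,\infty)$. For $\eta>0$, the monotonicity of $\nabla_xF$ gives, for almost all $t\ge T$,

$$\frac d{dt}\|y(t+\eta)-y(t)\|\le-\kappa_0\|y(t+\eta)-y(t)\|+\|B(t+\eta,y(t))-B(t,y(t))\|.$$

Integrate this inequality, divide by $\eta$ and let $\eta\to0$. The result is

$$\|\dot y(t)\|\le N(t):=e^{-\kappa_0(t-T)}\|\dot y(T)\|+\int_T^te^{-\kappa_0(t-\tau)}\|\partial_tB(\tau,y(\tau))\|\,d\tau.$$

Using $\alpha\nabla_xF(y,t)=-\dot y-\kappa\dot x$ to eliminate $\nabla P$, we compute

$$\partial_tB(t,y)=(\kappa-\dot\gamma)\dot x+\Big(\frac{\dot\alpha}\alpha+\frac{\dot A}A\Big)(\dot y+\kappa\dot x)+\alpha\frac{\dot A}A\big(\nabla f(y)+\lambda y\big)-\alpha\dot\lambda y.$$

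Hence $\dot N\le-\frac12\kappa_0N+M|\dot\gamma|+o(1)$ for large $t$. Since $\dot\gamma$ is integrable, $N\to0$. Therefore $\ddot x=\dot y-\dot x\to0$. $\square$

The hypotheses of [15, Proposition 1] place the problem in $\mathcal P_1$ and imply S, a), b) and c). They also imply the assumptions of statement 4. Indeed, in that setting $\alpha$ and $\lambda$ are bounded, $\dot\lambda\to0$, $\dot\alpha/(\alpha^2\lambda)\to0$, and the concavity of $A$ gives $\dot A/A\le1/(t-t_0)$. All five conclusions of that proposition are therefore recovered.

The same exponent governs the static method, which sharpens [15, Lemma 1].

**Corollary 1.** *Let $A_k\to\infty$ and $0<\lambda_k\to0$. The minimum points $x^k$ of $f+A_kP+\frac12\lambda_k\|\cdot\|^2$ converge to $x_*$ for every problem of $\mathcal P_\nu$ if and only if $\lambda_kA_k^{(1+\nu)/(p-1)}\to\infty$.*

*Proof.* Put $\varepsilon_k=A_k^{-1/(p-1)}$ and $z^k=x_*+\varepsilon_kh$ with $h\in H(x_*)$. Comparing the values at $x^k$ and $z^k$, we get from (2.3) and Lemma 1

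$$\|x^k\|^2\le\|z^k\|^2+M\varepsilon_k^{1+\nu}/\lambda_k,\qquad\limsup_k\Phi_{\varepsilon_k}(x^k)\le f_*.$$

Under the stated condition $x^k$ is bounded. Its cluster points have norm at most $\|x_*\|$, and they lie in $X_*$ by (2.1). So $x^k\to x_*$.

Conversely, let $x^k\to x_*$ for problem (3.4). The second stationarity equation gives $x_2^k/\varepsilon_k\to1$. The first one, together with (3.6), gives $c\,\varepsilon_k^{1+\nu}/\lambda_k\le x_1^k\to0$. $\square$

We now describe what happens at and below the threshold.

**Proposition 2.** *Assume S, and suppose that*

1. *A1 and A2 hold, and $f$ and all $g_i$ are of class $C^3$;*
2. *$A\to\infty$, $\int_{t_0}^\infty\alpha A^{-2/(p-1)}dt=\infty$ and $\lambda A^{2/(p-1)}\to\Lambda\in[0,\infty)$;*
3. *in the case $\Lambda=0$, the function $\Psi$ of (2.5) has exactly one minimum point.*

*Then $G=\Psi+\frac\Lambda2\|\cdot\|^2$ has a unique minimum point $\hat x\in X_*$, and every trajectory satisfies $x(t)\to\hat x$ and $\dot x(t)\to0$.*

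*Proof.* For $\Lambda>0$, existence and uniqueness of $\hat x$ follow from statement 3 of Lemma 3. Let $h$ be optimal in (2.5) at $\hat x$. Fix $\delta>0$ and let $C$ be the closed ball of radius $\delta$ about $\hat x$. Put

$$G_t=\varepsilon^{-2}\big(\Delta_\varepsilon+\tfrac12\lambda\|\cdot\|^2\big).$$

By Lemma 3, $G_t(\hat x+\varepsilon h)\to G(\hat x)$.

There is $\eta>0$ such that, for large $t$, $G_t\ge G_t(\hat x+\varepsilon h)+\eta\delta$ on the boundary of $C(t)$. Otherwise compactness and statement 2 of Lemma 3 would give a point $w$ with $\|w-\hat x\|=\delta$ and $G(w)\le G(\hat x)$.

The projection onto a ball is radial. So convexity along the ray through $y$ gives $G_t(y)-G_t(z)\ge\eta\|y-z\|$. By (3.2),

$$\dot V\le\kappa(U-V)-\eta\alpha\varepsilon^2\sqrt{2V}+e_1(1+V).$$

The first part of Lemma 4 shows that $V$ is bounded, so $\eta\sqrt{2V}\ge cV$. The second part, with $b=c\alpha\varepsilon^2$ and $\theta=0$, gives $U,V\to0$. Since $\delta$ was arbitrary, $x\to\hat x$ and $y\to\hat x$. $\square$

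For problem (3.4) with $\nu=1$ we have $\Psi(x_1,0,1)=1/(2x_1+4)$ when $x_1>-1$. If $\Lambda>0$, the limit is therefore $(\xi,0,1)$, where $\xi>0$ solves $2\Lambda\xi(\xi+2)^2=1$. For example, $\Lambda=1/18$ sends every trajectory to $(1,0,1)$, whereas $x_*=(0,0,1)$.

### 3.3. Admissible parameter functions

The regularization parameter may be quite irregular. Take $p=2$, $t_0=2$, $\alpha=1$ and $A(t)=t$. Then $\alpha A^{-(1+\nu)}$ is integrable, so c) holds automatically. Every continuous $\lambda\ge0$ with $\lambda\to0$ and $\int^\infty\lambda=\infty$ is admissible. This includes $1/(t\ln t)$ and functions that vanish on arbitrarily long intervals.

For powers of $t$ the admissible region is explicit, and in the part of it where (1.2) fails the trajectories also solve the dual problem. Dual convergence along exact, unregularized penalty paths is classical; see Auslender et al. [7].

**Proposition 3.** *Let $t_0>0$, let $\gamma\ge1$ be constant, and let*

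$$\alpha=\alpha_0t^{-a},\qquad A=A_0t^{(p-1)\beta},\qquad\lambda=\lambda_0t^{-l},$$

*where $\alpha_0,A_0,\lambda_0>0$, $\beta\ge0$ and $a,l\in\mathbb R$. Then*

1. *the system is selecting for every problem of $\mathcal P_\nu$ if and only if*
$$a+l\le1,\qquad0<l<(1+\nu)\beta; \tag{3.9}$$
2. *it is selecting for every problem of $\mathcal P_{\rm fc}$ if and only if $a+l\le1$, $l>0$ and $\beta>0$;*
3. *if (3.9) holds and $l\ge\beta$, then for every problem of $\mathcal P_\nu$ and every trajectory*
$$A(t)\,\pi_i'\big(g_i(x(t))\big)\to\mu_i^*\quad(1\le i\le s),\qquad A(t)^{1/(p-1)}\big(f(x(t))-f_*\big)\to-\|\mu^*\|_q^q.$$

*Proof.* Statements 1 and 2 follow from Proposition 1 and the properties of $\prec$ listed in Section 2.2.

In statement 3 we have $x,y\to x_*$ and $\lambda=O(\varepsilon)$. Also $t\alpha\varepsilon\ge c$, because $a+\beta\le1$. Put

$$\mathcal E=\Delta_\varepsilon(y)+\frac\kappa{2\alpha}\|\dot x\|^2\ge0.$$

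We first show that $\mathcal E=o(\varepsilon)$. Take $C=\{x_*\}$ and $h\in H(x_*)$. Direct differentiation and Lemma 1 give

$$\frac d{dt}(V+\kappa U)=-\kappa\|\dot x\|^2-\alpha\langle\nabla_xF(y,t),y-z\rangle+O(|\dot\varepsilon|)\le-\alpha\mathcal E+o(\alpha\varepsilon)+O(|\dot\varepsilon|).$$

Integrating over $[t/2,t]$, and using $U,V\to0$ and $t\alpha\varepsilon\ge c$, we obtain

$$\frac1t\int_{t/2}^t\frac{\mathcal E}\varepsilon\,d\tau\to0. \tag{3.10}$$

Inequality (2.2), applied with $2\mu_i^*$, gives $\pi_i\le2D_i+M$. By (2.3), $AP\le2\Delta_\varepsilon+M\varepsilon$. Therefore, uniformly in $w$,

$$\partial_t\Delta_{\varepsilon(t)}(w)\le\dot AP(w)\le\frac Mt\big(\Delta_\varepsilon(w)+\varepsilon\big). \tag{3.11}$$

Let $\mathcal E_1=\mathcal E+\frac\lambda2(\|y\|^2-\|x_*\|^2)=\mathcal E+o(\varepsilon)$. From (3.1) and (3.11),

$$\dot{\mathcal E}_1\le-\frac{\|\dot y\|^2+\kappa\|\dot x\|^2}\alpha+\frac Mt(\mathcal E+\varepsilon).$$

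Thus $\omega=1+\mathcal E_1/\varepsilon$ is positive and satisfies $\dot\omega\le M\omega/t$ for large $t$. Fix $\sigma\in(1/2,1)$. For $\tau\in[\sigma t,t]$ we have $\omega(t)\le\sigma^{-M}\omega(\tau)$. Averaging over $\tau$ and using (3.10) gives $\limsup\omega\le\sigma^{-M}$. Letting $\sigma\to1$ proves $\mathcal E=o(\varepsilon)$.

Now let $\zeta=\Delta_\varepsilon(x)/\varepsilon$. Convexity and (3.11) give

$$\dot\zeta\le\frac{\Delta_\varepsilon(y)}\varepsilon-\zeta+\frac Mt(\zeta+1),$$

so $\zeta\to0$. By (2.3), $L(x)-f_*=o(\varepsilon)$ and $D_i(g_i(x)/\varepsilon)\to0$ for each $i$.

For $i\in I_0$ the latter means $\max(g_i(x),0)/\varepsilon\to0$. For the other indices it means $g_i(x)/\varepsilon\to\rho_i$. In both cases $A\pi_i'(g_i(x))=\pi_i'(g_i(x)/\varepsilon)\to\mu_i^*$. Finally,

$$\frac{f(x)-f_*}\varepsilon=\frac{L(x)-f_*}\varepsilon-\sum_i\mu_i^*\frac{g_i(x)}\varepsilon\to-\sum_i\mu_i^*\rho_i=-\|\mu^*\|_q^q.\qquad\square$$

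If $\gamma>1$ and $a>-1$, statement 4 of Proposition 1 adds $\ddot x\to0$ whenever these parameters make the system selecting.

For comparison, let $p=2$ and $\nu=1$. The conditions of [15, Proposition 1] require

$$0<l<\beta\le a,\qquad a+\beta+2l<1,$$

and hence $l<1/4$. The exact region is $a+l\le1$, $0<l<2\beta$. Even if $\alpha A$ is kept bounded, as in [15], every $l\in(0,2/3)$ is now admissible, with $a=\beta=1/3$. Another admissible choice is

$$\gamma=2,\qquad\alpha=t^{-2/5},\qquad A=t^{2/5},\qquad\lambda=t^{-3/5}.$$

Here $\lambda A\to0$. Nevertheless, for every problem of $\mathcal P_1$ the trajectories converge to $x_*$, their first and second derivatives tend to zero, and the multiplier estimates converge to $\mu^*$.

## References

[1] C. D. Alecsa, S. C. László, and T. Pinţa, "An extension of the second order dynamical system that models Nesterov's convex gradient method," *Appl. Math. Optim.*, vol. 84, pp. 1687–1716, 2021.

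[2] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. Optim.*, vol. 6, no. 3, pp. 769–806, 1996.

[3] H. Attouch, R. I. Boţ, and D.-K. Nguyen, "Fast convex optimization via time scale and averaging of the steepest descent," arXiv:2208.08260, 2022.

[4] H. Attouch and A. Cabot, "Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity," *J. Differential Equations*, vol. 263, no. 9, pp. 5412–5458, 2017.

[5] H. Attouch and M.-O. Czarnecki, "Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria," *J. Differential Equations*, vol. 179, no. 1, pp. 278–310, 2002.

[6] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations*, vol. 248, no. 6, pp. 1315–1344, 2010.

[7] A. Auslender, R. Cominetti, and M. Haddou, "Asymptotic analysis for penalty and barrier methods in convex and linear programming," *Math. Oper. Res.*, vol. 22, no. 1, pp. 43–62, 1997.

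[8] R. I. Boţ and E. R. Csetnek, "Second order dynamical systems associated to variational inequalities," arXiv:1512.04702, 2015.

[9] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM J. Optim.*, vol. 15, no. 2, pp. 555–572, 2005.

[10] T. Champion, "Tubularity and asymptotic convergence of penalty trajectories in convex programming," *SIAM J. Optim.*, vol. 13, no. 1, pp. 212–227, 2002.

[11] R. Cominetti, J. Peypouquet, and S. Sorin, "Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization," *J. Differential Equations*, vol. 245, no. 12, pp. 3753–3763, 2008.

[12] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. New York: Wiley, 1968.

[13] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Res. Logist. Quart.*, vol. 3, pp. 95–110, 1956.

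[14] T. Hajba, "Optimizing second-order differential equation systems," *Electron. J. Differ. Equ.*, vol. 2011, no. 44, 2011.

[15] T. Hajba and M. Kovács, "Solution of the convex programming problem via second order differential equation system," *Miskolc Math. Notes*, vol. 13, no. 1, pp. 23–37, 2012.

[16] M. Kovács, "Continuous analog of gradient-type iterative regularization," *Mosc. Univ. Comput. Math. Cybern.*, no. 3, pp. 37–44, 1979.

[17] S. C. László, "Solving convex optimization problems via a second order dynamical system with implicit Hessian damping and Tikhonov regularization," arXiv:2401.02676, 2024.

[18] H.-L. Li and Y.-B. Xiao, "Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions," arXiv:2609.06420, 2026.

[19] G. P. McCormick and C. Witzgall, "Limits of SUMT trajectories in convex programming," Report NISTIR 6074, National Institute of Standards and Technology, 1997.

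[20] J. Peypouquet, S. Qu, and M. Staudigl, "Asymptotic behavior of penalty dynamics for constrained variational inequalities," arXiv:2503.03902, 2025.

[21] S. Qu, M. Staudigl, and J. Peypouquet, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton: Princeton University Press, 1970.

[23] R. T. Rockafellar, "Ordinary convex programs without a duality gap," *J. Optim. Theory Appl.*, vol. 7, pp. 143–148, 1971.

[24] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Berlin: Springer, 1998.

[25] F. P. Vasil'ev, T. V. Amochkina, and A. Nedich, "A regularized variant of the continuous second-order gradient projection method," *Mosc. Univ. Comput. Math. Cybern.*, no. 3, pp. 33–39, 1995.

[26] F. P. Vasil'ev and M. Kovács, "Regularization of incorrectly posed extremal problems using penalty and barrier functions," *Mosc. Univ. Comput. Math. Cybern.*, no. 2, pp. 30–36, 1980.
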